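\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ratio}[1]{\|#1/\nu\|_\infty}

\title{Lookahead Replaces Concentrability by Checkpoints:\\ The Minimax Loss of Approximate Multiple-Step Greedy Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for approximate Policy Iteration rest on concentrability: the training distribution must cover every state that an optimal policy visits. The known bounds for multiple-step greedy policies keep this requirement. We show that with a lookahead of depth $h$ it suffices to cover \emph{checkpoints}, which the optimal trajectory meets at unknown, random times at most $h$ steps apart. We turn this condition into a formula and prove that it is the exact minimax loss of algorithms whose number of oracle calls does not depend on the number of states. This holds for every optimal Markov chain, every pair of training and test distributions, and a family of lookaheads that contains the $h$- and $\kappa$-greedy ones. Up to a factor $2/\gamma$, the lower bound persists for a solver that can optimize \emph{any} objective over $h$ steps. Checkpoints are therefore necessary and sufficient for a black-box reduction of long-horizon to short-horizon Reinforcement Learning. The formula also separates the two standard lookaheads: a two-step lookahead can succeed where the $\kappa$-greedy one fails for every $\kappa<1$.
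\end{abstract}

\section{Introduction}
Approximate Policy Iteration (PI) improves a policy on states drawn from a training distribution $\nu$. Its guarantees multiply the training error by a concentrability coefficient \cite{kakade,munos,psdp,scherrer}. The smallest of the classical coefficients is the density ratio between the occupancy of an optimal policy and $\nu$, and it is infinite as soon as $\nu$ misses one state that this policy visits. In practice, long tasks are often solved by searching several steps ahead \cite{silver}, or by exploring forward from a collection of stored states \cite{salimans,goexplore}. This suggests that lookahead can substitute for coverage, and raises the question of how far it can do so.

Efroni, Dalal, Scherrer and Mannor introduced the $h$- and $\kappa$-greedy policies \cite{beyond}, and later studied an oracle that is approximately $\kappa$-greedy under $\nu$ \cite{source}. They proved upper bounds in terms of new coefficients, and proposed a closer study of these coefficients as a way of choosing the lookahead. They also reported that Conservative Policy Iteration (CPI) \cite{kakade} resisted a multiple-step generalization. Later work quotes these bounds \cite{tomar}, measures errors in the max-norm \cite{combine,winnicki,pmd}, or studies how exact tree search removes local optima \cite{pgts}. To our knowledge, the coverage that an approximate multiple-step method needs has not been determined.

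We determine it here. We define the \emph{checkpoint loss} (Section~\ref{sec:check}) and attain it with stationary policies, using either soft or hard updates (Section~\ref{sec:alg}). The algorithms are not told where the checkpoints are. We then prove that the checkpoint loss is the minimax loss, with constant one, and that more general short-horizon solvers improve on it by at most a factor $2/\gamma$ (Section~\ref{sec:lower}). Finally, we evaluate it (Section~\ref{sec:coef}). A $\kappa$-greedy oracle with $\kappa<1$ needs the same states covered as a 1-step oracle. An $h$-greedy oracle instead replaces the largest density ratio on a trajectory by the largest \emph{harmonic mean} of $h$ consecutive ratios, which can be small even when most of them are infinite.

\section{Preliminaries}
We consider a Markov Decision Process (MDP) with finite state and action sets $\mathcal S$ and $\mathcal A$, transition kernel $P$, rewards $r(s,a)\in[0,R_{\max}]$ and discount factor $\gamma\in(0,1)$ \cite{puterman}. Let $V=R_{\max}/(1-\gamma)$. A stationary policy $\pi$ has kernel $P^\pi$, reward vector $r^\pi$, value $v^\pi$ and action value $q^\pi$. The Bellman operators are $T^\pi v=r^\pi+\gamma P^\pi v$ and $Tv=\max_\pi T^\pi v$, and $v^*$ is the optimal value. Measures are row vectors. Inequalities, minima and maxima of vectors are entry-wise.

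We fix an optimal stationary policy $\pi^*$ and write $Q=P^{\pi^*}$. The loss of a policy $\pi$ is $\mu(v^*-v^\pi)$, where $\mu$ is a test distribution. For a measure $m$, let $\ratio{m}$ be the least $c\ge0$ with $m\le c\nu$, and $\infty$ if there is none. The classical single-policy concentrability coefficient is
\[
C^{\pi^*}=\ratio{d},\qquad d=(1-\gamma)\mu(I-\gamma Q)^{-1}.
\]
We often use the \emph{comparison principle}: if $H$ is a monotone max-norm contraction and $u\le Hu$, then $u$ is at most the fixed point of $H$. The same holds with the inequalities reversed.

\section{Multiple-Step Greedy Plans}\label{sec:plans}
We treat the lookaheads of \cite{beyond} together. A \emph{clock} is a list $\kappa_0,\dots,\kappa_\ell\in[0,1]$. It rings at a random time $N\in\{1,2,\dots,\infty\}$, independent of the trajectory, with
\[
\Pr(N>t+1\mid N>t)=\kappa_{\min(t,\ell)}.
\]
We call $\min(t,\ell)$ its age at time $t$, and write $t^+=\min(t+1,\ell)$. A \emph{plan} $\sigma=(\sigma_0,\dots,\sigma_\ell)$ has one deterministic decision rule for each age. Let
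\[
T_N^\sigma v(s)=\E^\sigma_s\Big[\sum_{t<N}\gamma^t r(s_t,a_t)+\gamma^N v(s_N)\Big],\qquad T_Nv=\max_\sigma T^\sigma_N v .
\]
Terms discounted by $\gamma^\infty$ are zero. The maximization is a finite MDP over state-age pairs. Hence $T_Nv=U_0$, where $(U_t)$ is the unique solution of
\begin{equation}\label{eq:U}
U_t=T\big(\kappa_tU_{t^+}+(1-\kappa_t)v\big),\qquad 0\le t\le \ell.
\end{equation}

For $N\equiv h$ we have $T_N=T^h$. For $\ell=0$ and $\kappa_0=\kappa$, the time $N$ is geometric, a plan is a stationary policy, and $T_N$ is the operator $T_\kappa$ of \cite{beyond}. Its contraction factor is $\xi=\E\gamma^N=\frac{\gamma(1-\kappa)}{1-\gamma\kappa}$. We mark these two cases by the subscripts $h$ and $\kappa$.

\begin{defn}[Approximate greedy plan]\label{def:oracle}
A plan $\sigma$ belongs to $\G_{N,\delta,\nu}(v)$ if $\nu T^\sigma_Nv\ge \nu T_Nv-\delta$.
\end{defn}

For geometric $N$, this is \cite[Definition~2]{source}. The smallest coefficient of that work can be written as
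\[
C^{\pi^*}_\kappa=\ratio{d_\kappa},\qquad d_\kappa=(1-\xi)\mu\big(I-\E[\gamma^NQ^N]\big)^{-1}.
\]
By \cite[Theorem~6]{source}, after $n=\lceil\log(V/\delta)/(1-\xi)\rceil$ calls, $\kappa$-Policy Search by Dynamic Programming ($\kappa$-PSDP) returns a non-stationary policy with loss at most
\begin{equation}\label{eq:old}
\frac{C^{\pi^*}_\kappa}{(1-\xi)^2}\log\Big(\frac V\delta\Big)\delta+\delta .
\end{equation}

\section{Checkpoints and Multi-step Policy Improvement}\label{sec:check}
A plan is charged for its error at the state where it starts. We may therefore cut the optimal trajectory into pieces, each no longer than a lookahead, and ask for coverage only at the cuts.

\begin{defn}[Checkpoint schedule]
A schedule observes a trajectory $s_0\sim\mu,s_1,\dots$ of $Q$. At any time it may declare a \emph{checkpoint}, which replaces the current clock by a fresh copy, or \emph{abandon}, which ends the process. It must do one of the two at time $0$ and whenever the current clock rings. Its decisions may depend on the history up to the present and on independent coins. We associate with it
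\[
m(s)=\E\sum_{t\ge0}\gamma^t\ind\{t\text{ is a checkpoint},\ s_t=s\},\qquad \beta=\E\big[\gamma^{\text{time of abandonment}}\big].
\]
\end{defn}

\begin{defn}[Checkpoint coefficient and checkpoint loss]
For $\delta\ge0$ and $B>0$, let
\[
\Gamma_N=\min_{\text{schedules with }\beta=0}\ratio{m},\qquad
\LL_N(\delta,B)=\min_{\text{schedules}}\big\{\delta\,\ratio{m}+B\beta\big\},
\]
with the convention $0\cdot\infty=\infty$.
\end{defn}

Here $B$ is an a priori bound on the loss at any state. Abandonment accounts for trajectories that meet no covered state in time. Both quantities depend on the MDP only through $\gamma$ and $Q$. For $N\equiv1$, a schedule that never abandons has a checkpoint at every step, so $\Gamma_{h=1}=C^{\pi^*}/(1-\gamma)$.

The checkpoint loss has a dual form. Define the stopping operator
\[
\Phi W(s)=\min_{1\le\tau\le N}\E_s\big[\gamma^\tau W(s_\tau)\big],
\]
where $\tau$ ranges over the randomized stopping times of the $Q$-chain and the clock. It is a monotone, positively homogeneous $\gamma$-contraction. Dynamic programming gives $\Phi W=Y_0$, where
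\begin{equation}\label{eq:Y}
Y_t=\gamma Q\big(\kappa_t\min(W,Y_{t^+})+(1-\kappa_t)W\big),\qquad 0\le t\le\ell .
\end{equation}
For $g\ge0$, let $W_g$ be the unique solution of $W=\min(B,\,g+\Phi W)$. The following lemma is proved in Appendix~\ref{app:dual}.

\begin{lemma}\label{lem:dual}
We have $\LL_N(\delta,B)=\max\{\mu W_g: g\ge0,\ \nu g\le\delta\}$, and some maximizer satisfies $g\le B$. The function $\delta\mapsto\LL_N(\delta,B)$ is concave and nondecreasing. If $\Gamma_N<\infty$, it equals $\Gamma_N\delta$ for all small enough $\delta$. If $\Gamma_N=\infty$, it is bounded away from zero.
\end{lemma}

Thus an adversary spreads an error budget $\delta$ over the states, and the schedule picks the cheapest places to stop. The next theorem connects this game to policy improvement (see Appendix~\ref{app:cert} for the proof).

\begin{theorem}\label{thm:cert}
If $v\le Tv$, then
\begin{equation}\label{eq:key}
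T_Nv\ge v\qquad\text{and}\qquad v^*-T_Nv\le\Phi(v^*-v).
\end{equation}
Consequently, every stationary policy $\pi$ with $v^*-v^\pi\le B$ satisfies
\[
\mu(v^*-v^\pi)\le\LL_N\big(\nu(T_Nv^\pi-v^\pi),\,B\big).
\]
\end{theorem}

\emph{Proof sketch.} For $v=v^\pi$, a planner may follow $\pi^*$ up to any stopping time and then follow $\pi$ until the clock rings. The second part costs nothing relative to $v^\pi$. One greedy problem therefore contains all ways of stopping early. \qed

\medskip
For $N\equiv1$, this is the usual passage from local to global optimality \cite{kakade,geist}. Guarantees with checkpoints exactly at the multiples of $h$ follow by applying the 1-step theory to the $h$-step MDP. That reduction can already fail when the gaps are all $h-1$. Theorem~\ref{thm:cert} instead uses the best schedule, which may be random and may depend on the unknown $\pi^*$. The early-stopping argument is related to the interruption of options \cite{options}, and to the use of pessimistic values in approximate value iteration with options and landmarks \cite{mann}.

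\section{Approximate Policy Iteration with Checkpoints}\label{sec:alg}
Theorem~\ref{thm:cert} concerns stationary policies, whereas the oracle returns a plan that is good only on average. We give two ways of folding the plan into the current policy. Both call the oracle with the fixed distribution $\nu$.

\subsection{Soft Updates}
Mixing a policy with a multiple-step greedy one, using the same stepsize at all states, can make it worse \cite[Theorem~1]{source}. Algorithm~\ref{alg:soft} mixes trajectories instead, and then imitates the mixture. Recovering a stationary policy from an occupancy measure is classical \cite{puterman,altman}, and the same weighting appears in fictitious self-play \cite{xfp}. The imitation step may have an error $\zeta\ge0$, measured on states that the algorithm can sample.

\begin{algorithm}[ht]
\caption{Multiple-Step Conservative Policy Iteration}\label{alg:soft}
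\begin{algorithmic}
\STATE \textbf{initialize} $\pi_0$, stepsize $\alpha\in(0,1]$
\FOR{$k=1,\dots,K$}
\STATE $\sigma\gets\G_{N,\delta,\nu}(v^{\pi_{k-1}})$
\STATE From $s_0\sim\nu$: with probability $\alpha$, run $\sigma$ for $N$ steps and then $\pi_{k-1}$; otherwise run $\pi_{k-1}$
\STATE $y(s,a)\gets\sum_t\gamma^t\Pr(s_t=s,a_t=a)$ for this process, and $y(s)\gets\sum_ay(s,a)$
\STATE $\bar\pi_k(a\mid s)\gets y(s,a)/y(s)$, keeping $\pi_{k-1}$ where $y(s)=0$
\STATE Fit a stationary $\pi_k$ with $(1-\gamma)\sum_sy(s)\,\|\pi_k(s)-\bar\pi_k(s)\|_{\rm TV}\le\zeta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:soft}
For every $\alpha\in(0,1]$, iteration $k$ of Algorithm~\ref{alg:soft} satisfies
\begin{equation}\label{eq:linear}
\nu(v^{\bar\pi_k}-v^{\pi_{k-1}})=\alpha\,\nu(T^\sigma_Nv^{\pi_{k-1}}-v^{\pi_{k-1}}).
\end{equation}
Moreover,
\[
\frac1K\sum_{k=0}^{K-1}\mu(v^*-v^{\pi_k})\le\LL_N\Big(\delta+\frac V\alpha\Big(\frac1K+\frac{\zeta}{1-\gamma}\Big),\ V\Big).
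\]
\end{theorem}

The proof is in Appendix~\ref{app:soft}. For the $\kappa$-greedy oracle, $\bar\pi_k$ is a soft update with a state-dependent stepsize. Identity \eqref{eq:linear} then plays the role of \cite[Corollary~4.2]{kakade}, whose generalization was sought in \cite{source}. The algorithm uses values only inside the oracle, where they are returns of rollouts.

\subsection{Hard Updates}
When policies can be evaluated exactly, as in \cite[Section~6]{source}, we can control the last iterate and improve at every state. Algorithm~\ref{alg:hard} applies policy switching \cite{switching} to the current policy and all suffixes of the plan.

\begin{algorithm}[ht]
\caption{Multiple-Step Approximate Policy Iteration with Switching}\label{alg:hard}
\begin{algorithmic}
\STATE \textbf{initialize} $\pi_0$
\FOR{$k=1,\dots,K$}
\STATE $v\gets v^{\pi_{k-1}}$, \quad $\sigma\gets\G_{N,\delta,\nu}(v)$
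\STATE Evaluate the suffixes: $u_t=T^{\sigma_t}\big(\kappa_tu_{t^+}+(1-\kappa_t)v\big)$ for $0\le t\le\ell$
\STATE For each $s$, pick $t\in\arg\max_{t'}u_{t'}(s)$; set $\pi_k(s)\gets\sigma_t(s)$ if $u_t(s)>v(s)$, and $\pi_k(s)\gets\pi_{k-1}(s)$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hard}
Suppose $v^*-v^{\pi_0}\le B$. Algorithm~\ref{alg:hard} satisfies $v^{\pi_k}\ge v^{\pi_{k-1}}$ for all $k$, and for $1\le n\le K$,
\[
\mu(v^*-v^{\pi_K})\le\frac{K}{K-n+1}\,\LL_N(\delta,B)+\gamma^nB .
\]
In particular, its limiting loss is at most $\LL_N(\delta,B)$. For the $\kappa$-greedy oracle, also
\[
\mu(v^*-v^{\pi_K})\le\frac{K}{K-n+1}\,\frac{C^{\pi^*}_\kappa}{1-\xi}\,\delta+\xi^nB .
\]
\end{theorem}

The proof is in Appendix~\ref{app:hard}. With $n$ as in \eqref{eq:old}, $K=2n$ and $B=V$, the second bound is at most $2C^{\pi^*}_\kappa\delta/(1-\xi)+\delta$. This removes a horizon factor and a logarithm from \eqref{eq:old}, and the output is stationary. For 1-step methods with other notions of error, bounds linear in the horizon are known \cite{xie,agarwal}.

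\section{Lower Bounds}\label{sec:lower}
We now show that the checkpoint loss cannot be improved. An algorithm that knew the effect of every action could solve the MDP without an oracle. We therefore regard the action set as too large to enumerate, so that the oracle is the only source of new actions.

\begin{defn}[Black-box algorithm]\label{def:box}
The algorithm is given $\mathcal S,\gamma,\mu,\nu$ and a policy $\pi_0$. An action becomes \emph{known} once it appears in $\pi_0$ or in an answer of the oracle. The algorithm then receives its rewards and transition probabilities at all states. It may randomize and compute without limit. In each call it chooses a query and a training distribution $\nu'$, subject only to $\nu'(s)\le\nu(s)$ at the states to which no known action can lead. It outputs any policy that uses known actions, possibly a history-dependent one.
\end{defn}

The freedom in $\nu'$ permits every roll-in from $\nu$ with known actions. The class thus contains CPI, the $\kappa$-API and $\kappa$-PSDP algorithms of \cite{source}, Algorithm~\ref{alg:soft} with exact fitting, and Algorithm~\ref{alg:hard}.

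To enlarge the state space while keeping the coverage fixed, we attach a label to each state. Let $(Q,\mu,\nu)$ be a stochastic matrix and two distributions on a finite set $X$. Let $\un_G$ denote the uniform distribution on $G\subseteq[M]=\{1,\dots,M\}$, and let $\un=\un_{[M]}$. The kernel $Q\otimes\un_G$ moves $(x,i)$ to $(x',i')$, where $x'\sim Q(x,\cdot)$ and $i'\sim\un_G$ are independent. The triple $(Q\otimes\un,\mu\otimes\un,\nu\otimes\un)$ has the same checkpoint loss as $(Q,\mu,\nu)$. Indeed, a schedule lifts by ignoring the labels and projects by treating them as coins, and neither operation increases its cost.

\subsection{Greedy Oracles}
\begin{theorem}\label{thm:lower}
Fix any $(Q,\mu,\nu)$, any clock, $\delta,B,\Lambda>0$ and $\eta\in(0,1)$. For every $K\ge2$ there is $M=O(K\log K)$ with the following property. Take any black-box algorithm that makes $K$ calls to $\G_{N,\delta,\nu'}(v)$ with $\|v\|_\infty\le\Lambda$. There are a valid oracle and an MDP on $X\times[M]$, with distributions $\mu\otimes\un$ and $\nu\otimes\un$, such that:
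\begin{enumerate}
\item an optimal policy has kernel $Q\otimes\un$, $R_{\max}=2B$, and $v^*-v^{\pi_0}\le B$;
\item with probability at least $1-\eta$, the loss of the algorithm is at least $(1-\eta)\LL_N(\delta,B)$.
\end{enumerate}
This holds even if the algorithm is told $Q$. The constant in $O(\cdot)$ depends on the fixed data.
\end{theorem}

\emph{Proof sketch.} See Appendix~\ref{app:lower} for the full proof. Let $W=W_g$ solve the dual problem. We add decoy actions that also move $x$ according to $Q$, but lead to small random groups of labels. Any policy made of decoys loses $W$. The inequality $W\le g+\Phi W$ says that a lookahead detects at most $g$ of this loss. A query could expose the optimal action by penalizing the decoy labels. However, it cannot distinguish a group that it has not seen from the remaining labels, and the oracle has a fresh group for each call. \qed

\medskip
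Theorems~\ref{thm:hard} and~\ref{thm:lower} give our main conclusion. Over the MDPs described in item~1, with $M$ arbitrary, \emph{the minimax loss of algorithms whose query size and number of calls are bounded independently of $M$ is exactly $\LL_N(\delta,B)$}. Beating it by any fixed factor takes a number of calls that is nearly linear in the number of states.

\begin{remark}[The whole plan is needed]
Suppose the oracle returns only the first decision rule $\pi$, with $\nu T^\pi T^{h-1}v\ge\nu T^hv-\delta$ for the fixed $\nu$. Then no depth $h$ guarantees a loss below $\LL_{h=1}(\delta,B)$. To see this, let $g$ and $W=\min(B,g+\gamma QW)$ solve the dual problem for $N\equiv1$, and put $c=W-\gamma QW$, so that $0\le c\le g$. Take two actions with kernel $Q$ and rewards $B$ and $B-c$, and let $\pi_0$ use the second. The oracle may always return the second action, since its error is $\nu c\le\delta$. Its loss is $\mu W$.
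\end{remark}

\subsection{Arbitrary Short-Horizon Solvers}
A short-horizon solver could be put to other uses, such as collecting exploration bonuses, reaching goals or maximizing reweighted rewards. The following oracle allows all of these. A \emph{depth-$h$ solver} receives $\nu'$ and any function $F(s_0,r_0,\dots,r_{h-1},s_h)\in[0,V]$. It returns a possibly history-dependent policy $\sigma$ with $\E^\sigma_{\nu'}F\ge\max_{\sigma'}\E^{\sigma'}_{\nu'}F-\delta$.

\begin{theorem}\label{thm:solver}
Fix any $(Q,\mu,\nu)$, $h\ge1$, $\delta>0$ and $\eta\in(0,1)$, and let $R_{\max}=1$. For every $K\ge2$ there is $M=O(K\log K)$ with the following property. Take any black-box algorithm that makes $K$ calls to a depth-$h$ solver. There are a valid solver and an MDP on $(X\times[M])\cup\{\bot\}$, with distributions $\mu\otimes\un$ and $\nu\otimes\un$, such that:
\begin{enumerate}
\item an optimal policy has kernel $Q\otimes\un_Z$ on $X\times Z$, for some $Z$ with $|Z|\ge(1-\eta)M$, and the checkpoint loss of this MDP is at most $\LL_h(\delta,V)+\eta\delta$;
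\item with probability at least $1-\eta$, the loss of the algorithm is at least $(1-\eta)\frac\gamma2\LL_h(\delta,V)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:solver}. Algorithm~\ref{alg:soft} and its proof apply unchanged to history-dependent plans, so with $\zeta=0$ it approaches $\LL_h(\delta,V)$ using such a solver. By Lemma~\ref{lem:dual}, a black-box reduction to depth $h$ can thus drive the loss to zero with $\delta$, uniformly in the number of labels, if and only if $\Gamma_h<\infty$.

\section{The Checkpoint Coefficients of $\kappa$- and $h$-Greedy Plans}\label{sec:coef}
Since the checkpoint loss is the minimax loss, comparing its values for two lookaheads compares the oracles themselves. The next theorem evaluates it (see Appendix~\ref{app:coef} for the proof).

\begin{theorem}\label{thm:coef}
For every $(Q,\mu,\nu)$, the following hold.
\begin{enumerate}
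\item For $\kappa\in[0,1)$,
\[
\Gamma_\kappa=\Big\|\frac{\kappa\mu+\frac{1-\kappa}{1-\gamma}d}{\nu}\Big\|_\infty=\frac{C^{\pi^*}_\kappa}{1-\xi}.
\]
In particular, $\Gamma_\kappa<\infty$ if and only if $C^{\pi^*}<\infty$.
\item If $h\ge1/(1-\kappa)$, then $\Gamma_h\le\Gamma_\kappa$.
\item For $c>0$, let $\tau_c$ be the first time $t\ge h$ on the optimal trajectory from $\mu$ at which
$\frac1h\sum_{j=t-h+1}^{t}\frac{\nu(s_j)}{d(s_j)}<\frac1c$. Then
\[
\LL_h(\delta,B)\le\Big(\ratio{\mu}+\frac{c}{h(1-\gamma)}\Big)\delta+B\,\E\gamma^{\tau_c}.
\]
\item Suppose $\mu=\nu$, and $Q^b(s,\cdot)\ge p\nu$ whenever $d(s)>0$, for some integer $b\ge1$ and some $p>0$. Then for every integer $j\ge1$ with $jb<h$,
\[
\LL_h(\delta,B)\le\frac{\delta+B(1-p)^j}{1-\gamma^{h-jb}} .
\]
\end{enumerate}
\end{theorem}

The first item reflects the memorylessness of the geometric clock. Restarting it at a covered state does not postpone its next ring. This is the reason that preventive replacement is useless for exponential lifetimes in reliability theory \cite{barlow}.

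The second item says that, at equal accuracy and equal mean depth, a fixed depth never has a larger coefficient. The gap can be infinite. Let $Q$ alternate between two states, and let $\mu=\nu$ be concentrated on one of them. A schedule of finite cost must abandon by the first ring at an odd time. Hence, for every $\delta>0$,
\[
\LL_{h=2}(\delta,B)\le\frac{\delta}{1-\gamma^2},\qquad\text{whereas}\qquad
\LL_\kappa(\delta,B)\ge\frac{\gamma(1-\kappa)}{1-\kappa\gamma^2}B\ge\frac{\xi}{2}B .
\]

Nor can a better choice of $\nu$ close the gap when $\pi^*$ is unknown. Take a binary tree with $h$ levels whose leaves return to the root, where the action selects a child and $\mu$ is concentrated on the root. The choice $\nu=\mu$ gives $\Gamma_h\le1/(1-\gamma^h)$ for every possible $\pi^*$. Every $\nu$ gives some leaf a mass of at most $2^{1-h}$, so for some $\pi^*$ we have $\Gamma_\kappa\ge(1-\kappa)(2\gamma)^{h-1}$.

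In the third item, $\tau_c$ is the first time at which the harmonic mean of the last $h$ ratios $d/\nu$ exceeds $c$. One covered state in a window keeps this mean finite. The fourth item has no concentrability coefficient at all. For instance, suppose $Q^b(s,\cdot)\ge d_\infty/2$ for all $s$, where $d_\infty$ is a stationary distribution of $Q$. Then we may take $p=1/(2\|\nu/d_\infty\|_\infty)$. The density ratio is now \emph{reversed}, and it affects the required depth instead of multiplying the error. The training states have to be typical of the optimal policy, but they need not exhaust the states it visits.

\begin{remark}[Performance tradeoff]
Let the accuracy $\delta(\kappa)$ depend on $\kappa$, as in \cite[Remark~3]{source}. For $\mu=\nu$, $C^{\pi^*}<\infty$ and small errors, the minimax loss is exactly
$\delta(\kappa)\big(\kappa+\frac{1-\kappa}{1-\gamma}C^{\pi^*}\big)$.
For $\kappa\le\gamma$, the second summand is the larger one. Within this range, and up to a factor $2$ in the loss, the best $\kappa$ is therefore the one that minimizes $(1-\kappa)\delta(\kappa)$, the error per step of lookahead. This choice does not depend on $C^{\pi^*}$.
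\end{remark}

\section{Discussion and Future Work}
We determined how much coverage a lookahead can replace. The answer is the value of a stopping problem on the optimal Markov chain. Two design choices that matter little in exact planning turn out to be decisive under partial coverage. A fixed depth can bridge uncovered states, and a geometric depth cannot. With a fixed training distribution, the benefit also requires keeping the whole plan rather than its first action.

Our results concern an oracle model. They do not bound the cost of reaching accuracy $\delta$ at depth $h$, which includes exploring for $h$ steps. When $|\mathcal A|^h$ is small, one can also enlarge $\nu$ by taking random actions, which Definition~\ref{def:box} excludes. The results are most relevant when the short-horizon problem can be solved much faster than by enumeration. The lower bounds also allow arbitrary approximation errors, so they leave room for structured function classes that extrapolate outside the support of $\nu$.

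Two questions remain open. The first is the exact constant in Theorem~\ref{thm:solver}. The second is the least number of calls needed to approach $\LL_h$. Theorem~\ref{thm:hard} gives the rate $\gamma^n$, because a schedule may have to declare checkpoints much more often than once every $h$ steps.

\begin{thebibliography}{99}\small
\bibitem{agarwal} A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 22, 2021.
\bibitem{altman} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman and Hall, 1999.
\bibitem{psdp} J. A. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. In \emph{NIPS}, 2003.
\bibitem{barlow} R. Barlow and F. Proschan. \emph{Mathematical Theory of Reliability}. Wiley, 1965.
\bibitem{switching} H. S. Chang, R. Givan, and E. Chong. Parallel rollout for online solution of partially observable Markov decision processes. \emph{Discrete Event Dynamic Systems}, 14, 2004.
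\bibitem{goexplore} A. Ecoffet, J. Huizinga, J. Lehman, K. Stanley, and J. Clune. First return, then explore. \emph{Nature}, 590, 2021.
\bibitem{beyond} Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. In \emph{ICML}, 2018.
\bibitem{source} Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. Multiple-step greedy policies in online and approximate reinforcement learning. In \emph{NeurIPS}, 2018. arXiv:1805.07956.
\bibitem{combine} Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. How to combine tree-search methods in reinforcement learning. In \emph{AAAI}, 2019.
\bibitem{xfp} J. Heinrich, M. Lanctot, and D. Silver. Fictitious self-play in extensive-form games. In \emph{ICML}, 2015.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58, 1963.
\bibitem{kakade} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.
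\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45, 1998.
\bibitem{pgts} U. Koren, N. Kumar, U. Gadot, G. Ramponi, K. Levy, and S. Mannor. Policy gradient with tree search: Avoiding local optimas through lookahead. arXiv preprint, 2025.
\bibitem{madow} W. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20, 1949.
\bibitem{mann} T. Mann, S. Mannor, and D. Precup. Approximate value iteration with temporally extended actions. \emph{JAIR}, 53, 2015.
\bibitem{munos} R. Munos. Error bounds for approximate policy iteration. In \emph{ICML}, 2003.
\bibitem{nummelin} E. Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 43, 1978.
\bibitem{pmd} K. Protopapas and A. Barakat. Policy mirror descent with lookahead. In \emph{NeurIPS}, 2024.
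\bibitem{puterman} M. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{salimans} T. Salimans and R. Chen. Learning Montezuma's Revenge from a single demonstration. arXiv:1812.03381, 2018.
\bibitem{scherrer} B. Scherrer. Approximate policy iteration schemes: A comparison. In \emph{ICML}, 2014.
\bibitem{geist} B. Scherrer and M. Geist. Local policy search in a convex space and conservative policy iteration as boosted policy search. In \emph{ECML PKDD}, 2014.
\bibitem{silver} D. Silver et al. Mastering the game of Go without human knowledge. \emph{Nature}, 550, 2017.
\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.
\bibitem{options} R. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. \emph{Artificial Intelligence}, 112, 1999.
\bibitem{tomar} M. Tomar, Y. Efroni, and M. Ghavamzadeh. Multi-step greedy reinforcement learning algorithms. In \emph{ICML}, 2020.
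\bibitem{winnicki} A. Winnicki, J. Lubars, M. Livesay, and R. Srikant. The role of lookahead and approximate policy evaluation in reinforcement learning with linear value function approximation. arXiv:2109.13419, 2021.
\bibitem{xie} T. Xie and N. Jiang. $Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison. In \emph{UAI}, 2020.
\end{thebibliography}

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Schedules are the policies of a finite discounted control problem. Its state consists of $s$ together with either the age of the clock or a flag saying that a decision is due. Its actions are to declare a checkpoint, to abandon, and, when no decision is due, to continue. In a finite discounted MDP, the occupancy measures of all policies form a polytope \cite[Chapter~3]{altman}. The set $\mathcal K$ of attainable pairs $(m,\beta)$ is a linear image of it, and so is a polytope too.

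Charge $g(s)$ for a checkpoint at $s$, and $B$ for abandoning. The Bellman equations of this problem are \eqref{eq:Y} together with $W=\min(B,g+Y_0)$. Here $W$ is the optimal cost when a decision is due, and $\min(W,Y_t)$ is the optimal cost at age $t$. Hence
\[
\mu W_g=\min_{(m,\beta)\in\mathcal K}(mg+B\beta).
\]
The expression $mg+B\beta$ is affine in $(m,\beta)$ and in $g$. Both domains are convex and $\mathcal K$ is compact, so the minimax theorem \cite{sion} gives
\[
\sup_{g\ge0,\ \nu g\le\delta}\mu W_g=\min_{(m,\beta)\in\mathcal K}\ \sup_{g\ge0,\ \nu g\le\delta}(mg+B\beta)=\LL_N(\delta,B).
\]
Since $W_g\ge0$, we have $W_g=W_{\min(g,B)}$. The supremum may thus be restricted to the compact set on which $g\le B$, where it is attained.

Finally, $\LL_N(\delta,B)$ is the minimum of $\delta c+B\beta$ over the polyhedron
\[
\{(c,m,\beta):\ (m,\beta)\in\mathcal K,\ c\ge0,\ m\le c\nu\}.
\]
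This polyhedron contains no line. It is nonempty, because a schedule may abandon at once. The minimum is therefore attained at one of its finitely many vertices, and is concave and nondecreasing in $\delta$. If $\Gamma_N<\infty$, then for small $\delta$ every vertex with $\beta>0$ costs more than $\Gamma_N\delta$. If $\Gamma_N=\infty$, every vertex has $\beta>0$. \qed

\section{Proof of Theorem~\ref{thm:cert}}\label{app:cert}
The systems \eqref{eq:U} and \eqref{eq:Y} are fixed-point equations of monotone $\gamma$-contractions. Since $v\le Tv$, the family $(v,\dots,v)$ is at most its image under \eqref{eq:U}. By comparison, $U_t\ge v$ for all $t$. This gives the first inequality in \eqref{eq:key}.

Let $e=v^*-v$ and $R_t=v^*-U_t$, so that $R_t\le e$. Then
\begin{align*}
R_t&\le T^{\pi^*}v^*-T^{\pi^*}\big(\kappa_tU_{t^+}+(1-\kappa_t)v\big)\\
&=\gamma Q\big(\kappa_tR_{t^+}+(1-\kappa_t)e\big)\\
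&=\gamma Q\big(\kappa_t\min(e,R_{t^+})+(1-\kappa_t)e\big).
\end{align*}
The first relation uses $T\ge T^{\pi^*}$, and the last uses $R_{t^+}\le e$. Comparison with \eqref{eq:Y} for $W=e$ gives $R_0\le\Phi e$, which is the second inequality.

Now take $v=v^\pi$, for which $v=T^\pi v\le Tv$, and let $g=T_Nv-v\ge0$. Then $e=g+R_0\le g+\Phi e$, and also $e\le B$. By comparison, $e\le W_g$. Lemma~\ref{lem:dual} gives $\mu e\le\LL_N(\nu g,B)$. \qed

\section{Proof of Theorem~\ref{thm:soft}}\label{app:soft}
Write $v_k=v^{\pi_k}$. The occupancy measure of any process started from $\nu$ satisfies
\[
y(s')=\nu(s')+\gamma\sum_{s,a}y(s,a)P(s'\mid s,a).
\]
By the definition of $\bar\pi_k$, the state marginal therefore solves $y=\nu+\gamma yP^{\bar\pi_k}$, that is, $y=\nu(I-\gamma P^{\bar\pi_k})^{-1}$. Thus
\[
\nu v^{\bar\pi_k}=\sum_{s,a}y(s,a)r(s,a)=(1-\alpha)\nu v_{k-1}+\alpha\,\nu T^\sigma_Nv_{k-1},
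\]
which is \eqref{eq:linear}.

Next, we use the identity $v^{\bar\pi_k}-v_k=(I-\gamma P^{\bar\pi_k})^{-1}(T^{\bar\pi_k}v_k-v_k)$. Since $0\le q^{\pi_k}\le V$, it gives
\[
\nu(v^{\bar\pi_k}-v_k)=\sum_sy(s)\sum_a\big(\bar\pi_k(a\mid s)-\pi_k(a\mid s)\big)q^{\pi_k}(s,a)\le\frac{\zeta V}{1-\gamma}.
\]
Combining this with \eqref{eq:linear} and Definition~\ref{def:oracle}, we get
\[
\nu(T_Nv_{k-1}-v_{k-1})\le\delta+\frac1\alpha\Big(\nu(v_k-v_{k-1})+\frac{\zeta V}{1-\gamma}\Big).
\]
Average over $k=1,\dots,K$. The differences telescope to at most $V$. Theorem~\ref{thm:cert} with $B=V$, together with the concavity and monotonicity of $\LL_N(\cdot,V)$, completes the proof. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Consider iteration $k$, and let $w=\max(v,u_0,\dots,u_\ell)$. At a state where $\pi_k$ keeps $\pi_{k-1}$,
\[
T^{\pi_k}w(s)\ge T^{\pi_{k-1}}v(s)=v(s)=w(s).
\]
At a state where it switches to $\sigma_t$,
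\[
T^{\pi_k}w(s)\ge T^{\sigma_t}\big(\kappa_tu_{t^+}+(1-\kappa_t)v\big)(s)=u_t(s)=w(s).
\]
By comparison, $v^{\pi_k}\ge w\ge\max(v,T_N^\sigma v)$, since $u_0=T^\sigma_Nv$.

Let $e_k=v^*-v^{\pi_k}$ and $g_k=T_Nv-T^\sigma_Nv$. Then $g_k\ge0$ and $\nu g_k\le\delta$. With \eqref{eq:key}, we obtain
\begin{equation}\label{eq:rec}
e_k\le e_{k-1}\le B,\qquad e_k\le g_k+\Phi e_{k-1}.
\end{equation}

Fix a schedule. Let $0=\tau_0<\tau_1<\cdots$ be the times at which it declares a checkpoint or abandons, and let $J\le\infty$ be the index of abandonment. Put $m_i(s)=\E[\gamma^{\tau_i}\ind\{i<J,\ s_{\tau_i}=s\}]$, so that $m=\sum_im_i$. Given the history up to a checkpoint $\tau_i$, the gap $\tau_{i+1}-\tau_i$ is one of the stopping times in the definition of $\Phi$. Hence, on $\{i<J\}$ and for $i<k$, \eqref{eq:rec} gives
\[
\gamma^{\tau_i}e_{k-i}(s_{\tau_i})\le\gamma^{\tau_i}g_{k-i}(s_{\tau_i})+\E\big[\gamma^{\tau_{i+1}}e_{k-i-1}(s_{\tau_{i+1}})\mid\text{history up to }\tau_i\big].
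\]
For $k\ge n$, we sum over $i<\min(J,n)$ and take expectations:
\[
\mu e_k\le\sum_{i<n}m_ig_{k-i}+B\,\E\gamma^{\tau_{\min(J,n)}} .
\]
We now average over $k=n,\dots,K$. On the left, $\mu e_K\le\mu e_k$. On the right,
\[
\sum_{k=n}^K\sum_{i<n}m_ig_{k-i}\le\sum_{j=1}^Kmg_j\le K\ratio{m}\,\delta .
\]
Therefore
\[
\mu e_K\le\frac K{K-n+1}\ratio{m}\,\delta+B\,\E\gamma^{\tau_{\min(J,n)}}.
\]
The last expectation is at most $\beta+\gamma^n$. Minimizing over schedules proves the first bound, and letting $K\to\infty$ and then $n\to\infty$ gives the limit.

For the geometric clock, take the schedule that never abandons and declares checkpoints only when it must. It has $m=\sum_i\mu(\E[\gamma^NQ^N])^i=d_\kappa/(1-\xi)$ and $\E\gamma^{\tau_n}=\xi^n$. This proves the second bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Both lower bounds hide small sets from bounded queries, as is done for statistical queries \cite{kearns}. We start with the estimate that they share. Let $1/\phi\ge2$ be an integer and let $M=Jn/\phi$. Draw $J$ disjoint \emph{groups} of $n$ labels each, uniformly at random from $[M]$. Let $Z$ be the set of the remaining $(1-\phi)M$ labels.

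\begin{lemma}\label{lem:hide}
Let $f$ map $[M]$ into an interval of length $R$. Then $|\un_Zf-\un f|\le R\phi$. If $f$ is determined by some of the groups and by independent coins, and $G$ is one of the other groups, then
\[
\Pr\big(|\un_Gf-\un f|>2R\phi\big)\le2e^{-2n\phi^2}.
\]
\end{lemma}
\begin{proof}
If $Z'\supseteq Z$, then $\un_{Z'}$ is within total variation $\phi$ of $\un$, so $|\un_{Z'}f-\un f|\le R\phi$. Condition on the groups and coins that determine $f$, and let $Z'$ be the complement of these groups. Then $G$ is a uniform $n$-subset of $Z'$. Hoeffding's inequality for sampling without replacement \cite{hoeffding} gives $\Pr(|\un_Gf-\un_{Z'}f|>R\phi)\le2e^{-2n\phi^2}$.
\end{proof}

Take a maximizer $g\le B$ in Lemma~\ref{lem:dual}, and multiply both $g$ and $W_g$ by $1-\eta/2$. Since $\Phi$ is positively homogeneous, the resulting pair $(g,W)$ satisfies
\begin{equation}\label{eq:pair}
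0\le g,W\le B,\qquad W\le g+\Phi W,\qquad \nu g\le(1-\tfrac\eta2)\delta,\qquad \mu W=(1-\tfrac\eta2)\LL_N(\delta,B).
\end{equation}
Choose $\phi\le\eta/2$ so that $8\Lambda\phi+B\phi/(1-\gamma)\le\eta\delta/2$. Draw $J=K+1$ groups $G_0,\dots,G_K$.

\paragraph{The MDP.} At a state $(x,i)$ there are two kinds of actions.
\begin{itemize}
\item The action $a^*$ has kernel $Q\otimes\un$ and reward $-W(x)\ind\{i\notin Z\}+\gamma\phi\,QW(x)$.
\item For each map $j:X\to\{0,\dots,K\}$ there is a \emph{decoy}. It draws $x'\sim Q(x,\cdot)$, and then $i'$ uniformly from $G_{j(x')}$. Its reward is $-W(x)+\gamma QW(x)$.
\end{itemize}
The policy $\pi_0$ plays the decoy $j\equiv0$. These rewards lie in $[-B,B]$. Adding $B$ to all of them changes neither the losses nor the sets $\G_{N,\delta,\nu'}(v)$, so we work with them as written.

Let $v_0(x,i)=-W(x)$ and $e(x,i)=W(x)\ind\{i\in Z\}$, and write $T^a$ for the Bellman operator of an action $a$. Direct substitution gives, for every decoy $j$,
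\begin{equation}\label{eq:gaps}
T^jv_0=v_0,\qquad T^j(v_0+e)=v_0,\qquad T^{a^*}(v_0+e)=v_0+e .
\end{equation}
Hence $v^*=v_0+e$, the action $a^*$ is optimal, and every policy made of decoys has value $v_0$. This proves item~1. It also shows that every such policy has loss
\[
(1-\phi)\mu W\ge(1-\eta)\LL_N(\delta,B).
\]
It remains to show that a valid oracle can answer with decoys only.

\paragraph{The lookahead from $v_0$.} By \eqref{eq:gaps}, a decoy at $s$ falls short of optimality by $e(s)$. Telescoping $v^*$ along the trajectory gives, for every plan $\sigma$,
\[
T^\sigma_Nv_0(s)-v_0(s)=e(s)-\E^\sigma_s\Big[\sum_{t<N}\gamma^te(s_t)\ind\{a_t\ne a^*\}+\gamma^Ne(s_N)\Big]\le e(s)-\E^\sigma_s\big[\gamma^\tau e(s_\tau)\big],
\]
where $\tau$ is the minimum of $N$ and the first time a decoy is played. The right-hand side is nonpositive if the label of $s$ is outside $Z$, or if $\sigma$ starts with a decoy.

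Otherwise $\tau\ge1$. The labels drawn up to time $\tau$ are independent and uniform, so $\tau$ is a randomized stopping time of the $Q$-chain $(x_t)$ and the clock. Each of these labels falls outside $Z$ with probability $\phi$. Thus, for $s=(x,i)$,
\[
\E^\sigma_s\big[\gamma^\tau e(s_\tau)\big]\ge\Phi W(x)-B\sum_{t\ge1}\gamma^t\phi .
\]
With \eqref{eq:pair}, we conclude that in all cases
\begin{equation}\label{eq:stuck}
(T_Nv_0-v_0)(x,i)\le g(x)\ind\{i\in Z\}+\frac{B\phi}{1-\gamma}.
\end{equation}

\paragraph{Arbitrary queries.} Let $v$ be the $k$-th query, and put
\[
f(x)=\max_{j\le k}\ \un_{G_j}v(x,\cdot).
\]
The \emph{scripted answer} is the plan that always plays the decoy which maps each $x$ to the least maximizing index. Call the $k$-th call \emph{good} if $|\un_{G_j}v(x,\cdot)-\un v(x,\cdot)|\le4\Lambda\phi$ for all $x$ and all $j\ge k$. The index $k$ is included in the maximum that defines $f$. So in a good call, the average of $v(x,\cdot)$ over any group, or over $[M]$, is at most $f(x)+8\Lambda\phi$.

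Under every plan, $(x_t)$ is a $Q$-chain. For $t\ge1$, given the past and $x_t$, the label at time $t$ is uniform on a group or on $[M]$. In a good call, every plan $\sigma$ therefore satisfies
\begin{align*}
T_N^\sigma v(x,i)&=T^\sigma_Nv_0(x,i)+\E^\sigma_{(x,i)}\big[\gamma^N(v-v_0)(s_N)\big]\\
&\le T_Nv_0(x,i)+\E_x\big[\gamma^N(f+W)(x_N)\big]+8\Lambda\phi .
\end{align*}
The scripted answer attains exactly $v_0(x,i)+\E_x[\gamma^N(f+W)(x_N)]$. By \eqref{eq:stuck} and the choice of $\phi$, its error at $(x,i)$ is at most $g(x)\ind\{i\in Z\}+\eta\delta/2$.

No decoy leads into $X\times Z$. As long as only decoys are known, we thus have $\nu'\le\nu\otimes\un$ on that set. The average error is then at most $\nu g+\eta\delta/2\le\delta$, so the scripted answer is valid.

\paragraph{Conclusion.} Run the algorithm against the scripted answers. Its $k$-th query is determined by its coins and $G_0,\dots,G_{k-1}$. By Lemma~\ref{lem:hide} with $R=2\Lambda$, all calls are good except with probability at most $2K^2|X|e^{-2n\phi^2}$. This is at most $\eta$ for some $n=O(\log K)$, which gives $M=O(K\log K)$.

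By averaging, there is a fixed choice of the groups for which all calls are good with probability at least $1-\eta$ over the coins. For this MDP, let the oracle give the scripted answer when it is valid, and an exactly greedy plan otherwise. This oracle is always valid, and with probability at least $1-\eta$ the action $a^*$ never becomes known. \qed

\section{Proof of Theorem~\ref{thm:solver}}\label{app:solver}
The decoys of Appendix~\ref{app:lower} can be told apart from $a^*$ by the timing of their rewards. We now use decoys that imitate it for $h$ steps and then expire.

Take $(g,W)$ as in \eqref{eq:pair}, with $N\equiv h$ and $B=V=1/(1-\gamma)$. Choose $\phi\le\eta/2$ with $4hV\phi\le\eta\delta/2$. Draw $J=Kh$ groups $G_{k,t}$, for $1\le k\le K$ and $1\le t\le h$.

\paragraph{The MDP.} The state $\bot$ is absorbing and has reward $0$. All other states have reward $1$, whatever the action. An objective $F$ is thus a function of the states alone. At $(x,i)$ the actions are as follows.
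\begin{itemize}
\item The action $a_\bot$ moves to $\bot$. It is the action of $\pi_0$.
\item The action $a^*$ has kernel $Q\otimes\un_Z$ if $i\in Z$, and moves to $\bot$ otherwise.
\item The action $(k,1)$ moves to $\bot$ with probability $g(x)/V$, and otherwise follows $Q\otimes\un_{G_{k,1}}$.
\item For $t\ge2$, the action $(k,t)$ has kernel $Q\otimes\un_{G_{k,t}}$ if $i\in G_{k,t-1}$, and moves to $\bot$ otherwise.
\end{itemize}
On $X\times Z$, the action $a^*$ is optimal and $v^*=V$. Given a schedule for $(Q,\mu,\nu)$ with parameters $(m,\beta)$, abandon at once if the first label is outside $Z$, and otherwise run it while ignoring the labels. The checkpoint measure is $(1-\phi)\,m\otimes\un_Z\le m\otimes\un$, and the abandoned mass is at most $\beta+\phi$. Since $V\phi\le\eta\delta$, item~1 follows.

\paragraph{Policies that avoid $a^*$.} Let $Y_0,\dots,Y_{h-1}$ solve \eqref{eq:Y} for $W$. Put $E_t=\min(W,Y_t)$ for $1\le t<h$, and $E_h=W$. Then $Y_t=\gamma QE_{t+1}$ for $0\le t<h$. Define
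\[
w(\bot)=0,\qquad w(x,i)=V-\tfrac\gamma2E_t(x)\ \text{ for }i\in G_{k,t},\qquad w(x,i)=V-\tfrac\gamma2W(x)\ \text{ for }i\in Z .
\]
We claim that $T^aw\le w$ for every $a\ne a^*$. This is clear at $\bot$. Elsewhere there are three cases.
\begin{itemize}
\item A sure move to $\bot$ gives $1=V-\gamma V\le w$.
\item The action $(k,t+1)$, played from $G_{k,t}$, gives $1+\gamma V-\frac\gamma2\gamma QE_{t+1}=V-\frac\gamma2Y_t\le w$.
\item The action $(k,1)$ gives
\[
V-\gamma g-\Big(1-\frac gV\Big)\frac\gamma2Y_0\ \le\ V-\frac\gamma2(g+Y_0)\ \le\ V-\frac\gamma2W\ \le\ w .
\]
Here the first relation uses $Y_0\le V$, and the second uses $W\le g+Y_0$.
\end{itemize}
By comparison, every policy that avoids $a^*$ has value at most $w$. Its loss is therefore at least
\[
(1-\phi)\tfrac\gamma2\mu W\ge(1-\eta)\tfrac\gamma2\LL_h(\delta,V).
\]

\paragraph{The scripted answer.} Let $F$ be the $k$-th objective. The \emph{restricted} actions are $a_\bot$ and all $(k',t)$ with $k'\le k$. The scripted answer is the policy that maximizes $\E F$ from every state using restricted actions, with ties broken in a fixed order. It depends only on $F$ and on the groups with $k'\le k$.

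The \emph{type} of a state is the set, $Z$ or a group, that contains its label; the state $\bot$ has a type of its own. At call $k$, we say that $Z$ and the groups with $k'\ge k$ are \emph{hidden}.

We compare the real $h$-step problem with an \emph{ideal} one. In it, the type is recorded as a separate coordinate, and this coordinate decides which actions move to $\bot$. Whenever the real MDP would draw a label from a hidden set, the ideal one records that set as the type but draws the label from $\un$. Let $\hat U(\omega,z)$ be the optimal ideal value of $F$, given the state history $\omega$ and the current type $z$. Let $\hat U'(\omega,z)$ be the same with restricted actions. Both functions are determined by $F$ and the groups that are not hidden.

\paragraph{The ideal problem.} We claim that, for a history consisting of one state $(x,i)$,
\begin{equation}\label{eq:ideal}
\hat U((x,i),z)-\hat U'((x,i),z)\le g(x)\,\ind\{z\text{ is hidden}\}.
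\end{equation}
Take an optimal ideal policy, and assume without loss of generality that it plays $a_\bot$ whenever it moves to $\bot$ surely. Call a move hidden if its target set is hidden. A hidden move is \emph{paid} if it has the form $(k',1)$, and \emph{free} otherwise. A free hidden move can be made only from a hidden type. It is therefore either the first move, or it directly follows another hidden move.

A restricted policy can simulate the optimal one, keeping track of the latter's type, as follows. It copies every move that is not hidden. It replaces each paid hidden move, and a hidden first move, by $(k,1)$. At any other hidden move it is in some $G_{k,t}$, and it plays $(k,t+1)$. Only $h$ moves are made, so $t+1\le h$.

All hidden moves draw the label from $\un$, and the two policies have the same type after any move that is not hidden. Their state trajectories can thus be coupled to agree, with one exception. If the first move is a free hidden move, the simulation falls to $\bot$ with an extra probability $g(x)/V$. This requires $z$ to be hidden, and it costs at most $g(x)$ because $0\le F\le V$. This proves \eqref{eq:ideal}.

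\paragraph{The real problem.} Consider the test functions
\[
i'\mapsto\hat U\big((\omega,(x',i')),z'\big)\qquad\text{and}\qquad i'\mapsto\hat U'\big((\omega,(x',i')),z'\big),
\]
for all sequences $\omega$ of at most $h$ states, all $x'\in X$ and all hidden sets $z'$. Call the $k$-th call \emph{good} if, for each of them, the averages under $\un_{z'}$ and $\un$ differ by at most $2V\phi$.

In a good call, the real optimal value after $t$ moves is within $2V\phi(h-t)$ of the ideal one, evaluated at the true type of the current state. This follows by backward induction. At $t=h$, both equal $F$. In each earlier step, the two problems differ only in the law of a hidden label, which changes the backup of the ideal value by at most $2V\phi$. The same holds with restricted actions.

By \eqref{eq:ideal}, the error of the scripted answer at $(x,i)$ is thus at most
\[
g(x)\,\ind\{\text{the type of $(x,i)$ is hidden}\}+4hV\phi ,
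\]
and its error at $\bot$ is zero. If the earlier answers were scripted, no known action leads to a state of hidden type, so $\nu'\le\nu\otimes\un$ on these states. The average error is at most $\nu g+4hV\phi\le\delta$.

\paragraph{Conclusion.} Against the scripted answers, the test functions of call $k$ are determined by the coins and by the groups with $k'<k$. For fixed $h$, $|X|$ and $\phi$, their total number over all calls is polynomial in $K$ and $n$. By Lemma~\ref{lem:hide} with $R=V$, some $n=O(\log K)$ makes all calls good with probability at least $1-\eta$. We fix the groups by averaging and define the solver as in Appendix~\ref{app:lower}. With probability at least $1-\eta$, the action $a^*$ never becomes known, and item~2 follows. \qed

\section{Proof of Theorem~\ref{thm:coef}}\label{app:coef}
\paragraph{Item 1.} Consider a schedule that never abandons. At each time $t\ge1$, its current clock rings with probability $1-\kappa$, independently of the trajectory and of the earlier decisions. Hence
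\[
m\ge\mu+(1-\kappa)\sum_{t\ge1}\gamma^t\mu Q^t=\kappa\mu+\frac{1-\kappa}{1-\gamma}\,d .
\]
Equality holds for the schedule that declares checkpoints only when it must. That schedule has $m=d_\kappa/(1-\xi)$, as shown in Appendix~\ref{app:hard}. The last claim follows from $\mu\le d/(1-\gamma)$.

\paragraph{Item 2.} Draw $t_0$ uniformly from $\{1,\dots,h\}$, and declare checkpoints at $0,t_0,t_0+h,t_0+2h,\dots$. Then $m=\mu+\frac1h\sum_{t\ge1}\gamma^t\mu Q^t$. When $1/h\le1-\kappa$, this is at most the measure in item~1.

\paragraph{Item 3.} We use systematic sampling \cite{madow}. Let $p_t=c\,\nu(s_t)/(h\,d(s_t))$, which is well defined because $d(s_t)>0$ almost surely. Draw $\Sigma_0$ uniformly from $[0,1)$, and let $\Sigma_t=\Sigma_{t-1}+p_t$. Declare a checkpoint at time $0$, and at each time $1\le t<\tau_c$ with $\lfloor\Sigma_t\rfloor>\lfloor\Sigma_{t-1}\rfloor$. Abandon at $\tau_c$.

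This schedule is valid. Indeed, let $t$ be a checkpoint. Either $\tau_c\le t+h$, or $p_{t+1}+\dots+p_{t+h}\ge1$ and there is another checkpoint by time $t+h$.

Given the trajectory, a time $t\ge1$ is a checkpoint with probability at most $p_t$. For $d(s)>0$, it follows that
\[
m(s)\le\mu(s)+\frac{d(s)}{1-\gamma}\cdot\frac{c\,\nu(s)}{h\,d(s)}=\mu(s)+\frac{c\,\nu(s)}{h(1-\gamma)} ,
\]
and $m(s)=0$ elsewhere. Finally, $\beta=\E\gamma^{\tau_c}$.

\paragraph{Item 4.} We use splitting \cite{nummelin}. Declare a checkpoint at time $0$. After each checkpoint, wait $h-jb$ steps and then make up to $j$ trials of $b$ steps each. A trial that moves from $s$ to $s'$ succeeds with probability $p\nu(s')/Q^b(s,s')$. Declare a checkpoint at the first success, and abandon after $j$ failures.

Whatever the past, a trial succeeds and ends at $s'$ with probability $p\nu(s')$. Given its time, the state at a checkpoint therefore has law $\nu$. The $i$-th checkpoint, counted from $i=0$, occurs no earlier than $i(h-jb)$, and is followed by $j$ failures with probability $(1-p)^j$. Summing over $i\ge0$ gives
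\[
m\le\frac{\nu}{1-\gamma^{h-jb}},\qquad \beta\le\frac{(1-p)^j}{1-\gamma^{h-jb}},
\]
which proves the bound. \qed

\end{document}
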